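# Out-of-Distribution Learnability of Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Risk Minimization (IRM) seeks the most accurate feature whose relation to the response is the same in all training domains. Toyota and Fukumizu (2024) gave conditions under which its solution over all continuous features minimizes the out-of-distribution (o.o.d.) risk. Their theorem assumes that the training distributions are known exactly. This paper determines when the optimum can be reached from samples.

Suppose that population IRM succeeds, that the true feature lies in a known class $\mathcal G$ closed under clipping, and that the head has a bounded Lipschitz constant. We prove that some learner attains the minimal o.o.d. risk in the limit if and only if $\mathcal G$ is totally bounded in the uniform norm. Some learner attains it on each fixed test domain if and only if $\mathcal G$ is a universal Glivenko–Cantelli class. In both cases, an empirical form of IRM succeeds whenever any learner does. Consequently no method is consistent over neural networks of unbounded size, however it selects the size.

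If the training domains also exclude features that lose information, countable unions of these classes become learnable. The class of all smooth features does not: no learner is consistent under the conditions of Toyota and Fukumizu when the input is observed in unknown smooth coordinates.

## 1 Introduction

A predictor may owe its accuracy to a correlation that is absent at deployment, such as the one between a diagnosis and the scanner that produced an image. Arjovsky et al. (2019) proposed to judge a predictor by its worst risk over a set $\mathcal E$ of domains:

$$\mathcal R^{o.o.d.}(f):=\sup_{Q\in\mathcal E}\mathcal R^Q(f),\qquad \mathcal R^Q(f):=\int l(f(x),y)\,dQ. \tag{1}$$

Only some training domains are observed. Let $\mathcal I_{tr}$ be the set of features $\Phi$ for which the law of $Y$ given $\Phi(X)$ is the same in all of them, and let $\mathcal R^{tr}$ be the pooled training risk. IRM solves

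$$\min_{\Phi\in\mathcal I_{tr},\;w}\ \mathcal R^{tr}(w\circ\Phi). \tag{2}$$

Toyota and Fukumizu (2024) proved that solutions of (2) minimize (1) on the domain set of Rojas-Carulla et al. (2018). Their main condition is that every training invariance is an invariance of $\mathcal E$. They let $\Phi$ range over all continuous maps, as a model for large neural networks. Their theorem therefore still applies when the input is observed through an unknown change of coordinates.

Problem (2) refers to distributions, whereas a learner has samples. In supervised learning this difference disappears in the limit. A single method is consistent for every distribution (Stone, 1977), and one can let the model grow with the sample. It is natural to expect the same of IRM, given a suitable penalty and a suitable growth rule.

We show that this expectation is false, and we identify the feature classes for which consistency is possible.

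| Assumption on the training domains | The o.o.d. risk is learnable | Each fixed test domain is learnable |
|---|---|---|
| Population IRM succeeds | iff $\mathcal G$ is totally bounded in the uniform norm | iff $\mathcal G$ is Glivenko–Cantelli |
| Every training invariance is an invariance of $\mathcal E$ | for countable unions of such classes, but not for all smooth features | for countable unions of such classes, but not for all smooth features |

The negative results apply to every learner. They hold even though the required sample size may depend arbitrarily on the problem.

Section 2 states the theorems, and Section 3 compares them with earlier work. Section 4 contains the proofs. Section 5 lists what remains open.

## 2 Main Results

Let $\mathcal X\subset\mathbb R^d$ be closed, and let $\mathcal H=[0,1]^{d_{\mathcal H}}$ carry the maximum norm. Predictors are measurable maps $\mathcal X\to[0,1]$. We treat two tasks together.

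- **Regression.** $\mathcal Y=[0,1]$, $l$ is the least square loss, and $\mathcal P$ is the set of all laws on $\mathcal Y$. The number of training domains is fixed, and is at least two or countably infinite.
- **Classification.** $\mathcal Y=\{0,1\}$, $l$ is the cross-entropy loss, and $\mathcal P$ consists of the Bernoulli laws with parameter in $[\tau,1-\tau]$, for a fixed $0<\tau\le1/4$. The training domains form an infinite sequence, with repetitions allowed.

A *head* is a map $p:\mathcal H\to\mathcal P$ that is 1-Lipschitz for the Wasserstein distance $W_1$. We write $\mathcal W$ for the set of heads and $\bar p(h)$ for the mean of $p(h)$.

A *feature class* $\mathcal G$ is a nonempty set of continuous maps $\mathcal X\to\mathcal H$. It is *closed under clipping* if, for each coordinate $\phi$ of a member and all $0\le\alpha\le\beta\le1$, it contains
$$\big(\min\{\beta,\max\{\alpha,\phi\}\},0,\dots,0\big).$$
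We call $\mathcal G$ *Glivenko–Cantelli* if, under every law on $\mathcal X$, empirical means converge almost surely and uniformly over the coordinates of its members. *Totally bounded* always refers to the uniform norm. Adding the clipped features to a class changes neither property.

A *problem* consists of a feature $\Psi\in\mathcal G$, a head $p\in\mathcal W$, and training domains $P^1,P^2,\dots$ in each of which $Y$ given $\Psi(X)$ has law $p(\Psi(X))$. The data are $n$ independent triples $(e,X,Y)$, where $e$ has fixed probabilities $\pi_e>0$ and $(X,Y)\sim P^e$. Let $\mu$ be the pooled law of $X$. The domain set is

$$\mathcal E:=\big\{Q:\ Q(Y\in\cdot\mid\Psi(X))=p(\Psi(X)),\ \ Q_X\ll\mu\big\}. \tag{3}$$

This is the set of Rojas-Carulla et al. (2018) with an unknown nonlinear feature. The requirement $Q_X\ll\mu$ takes the place of a support condition. The predictor $f^*:=\bar p\circ\Psi$ attains the minimal o.o.d. risk $\mathcal R^*$ (Lemma 5).

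A *learner* is any measurable, possibly randomized, rule that turns the data into a predictor $\hat f_n$. On a given problem it is

- *worst-case consistent* if $\mathcal R^{o.o.d.}(\hat f_n)\to\mathcal R^*$ in probability;
- *domainwise consistent* if $(\mathcal R^Q(\hat f_n)-\mathcal R^*)_+\to0$ in probability for each $Q\in\mathcal E$.

The first property implies the second. Outer probabilities and expectations are understood where needed.

A measurable $\Phi:\mathcal X\to\mathcal H$ belongs to $\mathcal I_{tr}$ if a single kernel gives the law of $Y$ given $\Phi(X)$ in every training domain. Its common conditional mean, as a function of $x$, is denoted by $f_\Phi$. The set $\mathcal I$ is defined in the same way with all of $\mathcal E$. We use three conditions, read up to $\mu$-null sets.

- **(P)** If $\Phi\in\mathcal I_{tr}$ and $\mathcal R^{tr}(f_\Phi)\le\mathcal R^{tr}(f^*)$, then $f_\Phi=f^*$.
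- **(F)** Every $\Phi\in\mathcal I_{tr}$ is a function of $\Psi$.
- **(E)** $\mathcal I_{tr}=\mathcal I$.

Condition (P) says that the population problem (2) has the unique solution $f^*$. The equality (E) corresponds to Condition (i) of Toyota and Fukumizu. The factorization (F) corresponds to their Lemma 4, through which Condition (i) enters their proof. Each of (F) and (E) implies (P).

### 2.1 Case I: Population IRM Succeeds

We first define an empirical form of IRM. Let $g_1,g_2,\dots$ list the monomials on $\mathcal H\times\mathcal Y$. For a feature $\Phi$ and a head $q$, put

$$m_{e,k}(e',x,y):=\mathbf 1\{e'=e\}\Big(g_k(\Phi(x),y)-\int g_k(\Phi(x),y')\,q(dy'\mid\Phi(x))\Big),$$

$$D(\Phi,q):=\sum_{e,k\ge1}2^{-e-k}\,\big|\mathbb E\,m_{e,k}\big|.$$

Moments determine laws on a compact set. Hence $D(\Phi,q)=0$ exactly when $q$ gives the law of $Y$ given $\Phi(X)$ in every training domain.

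Let $D_n$ and $\mathcal R_n$ be the sample versions of $D$ and $\mathcal R^{tr}$. *Empirical IRM* solves, to accuracy $1/n$,

$$\min_{(\Phi,q)\in\mathcal G\times\mathcal W}\ \mathcal R_n(\bar q\circ\Phi)\quad\text{subject to}\quad D_n(\Phi,q)<n^{-1/4}, \tag{4}$$

and returns $\bar q\circ\Phi$. If no pair is feasible, it returns $1/2$.

**Theorem 1 (characterization of learnability).** *Let $\mathcal G$ be closed under clipping. For either task, the following are equivalent.*

1. *Some learner is domainwise consistent on every problem satisfying (F).*
2. *Empirical IRM is domainwise consistent on every problem satisfying (P).*
3. *$\mathcal G$ is Glivenko–Cantelli.*

*The same equivalence holds with "worst-case" in place of "domainwise" and "totally bounded" in place of "Glivenko–Cantelli".*

**Neural networks.** Consider ReLU networks on $[0,1]^d$ with clipped outputs.

- A fixed architecture with bounded weights is totally bounded, so its o.o.d. risk is learnable.
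- A fixed architecture with free weights has finite pseudo-dimension (Bartlett et al., 2019), but contains arbitrarily steep ramps. It is learnable domainwise and not in the worst case.
- The class of all networks is not Glivenko–Cantelli. It is learnable in neither sense.

The last class is a countable union of classes of the first kind. Thus no rule for choosing the width, the weight bound or the penalty from the training data can be consistent on it.

Even for learnable classes, population optimality gives no rate of convergence.

**Theorem 2 (no rates).** *Let $\mathcal G$ be closed under clipping and contain a feature with infinitely many values. For every learner and every positive sequence $\rho_n\to0$, there is a problem satisfying (F) on which*
$$\limsup_n\ \rho_n^{-1}\,\mathbb E\min\{1,\mathcal R^{o.o.d.}(\hat f_n)-\mathcal R^*\}=\infty.$$

### 2.2 Case II: All Training Invariances Are True Invariances

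Condition (F) excludes spurious features. Condition (E) also excludes features that discard useful information, such as a constant feature when $f^*$ is not constant. Population IRM does not need this extra property, but it changes what can be learned.

**Theorem 3 (the simplest invariance is consistent).** *Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be Glivenko–Cantelli classes, and let $\mathcal W_j$ be the set of $j$-Lipschitz heads. Find the least $j$ for which $\mathcal G_j\times\mathcal W_j$ contains a pair with $D_n<n^{-1/4}$, and return the predictor of such a pair. Return $1/2$ if there is none.*

*This learner is domainwise consistent whenever (E) holds, $\Psi\in\bigcup_j\mathcal G_j$, and $p$ is Lipschitz with any constant. If every $\mathcal G_j$ is totally bounded, it is worst-case consistent.*

For example, let $\mathcal X$ be compact, let $\mu$ have full support, and let $\Psi$ and $p$ be Lipschitz with unknown constants. The proof shows that $\hat f_n\to f^*$ uniformly on $\mathcal X$, almost surely, and it uses (E) only for continuous features. The restriction $Q_X\ll\mu$ on test domains is then unnecessary for the conclusion.

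Some restriction on the features is still needed.

**Theorem 4 (identifiable but not learnable).** *Consider regression on $\mathcal X=\mathbb R^3$ with two training domains, $d_{\mathcal H}\ge2$, and the class of all smooth features. There is a family of problems with the following properties.*

1. *Each problem satisfies (E) and (F).*
2. *For each problem there is a $C^\infty$ diffeomorphism $x\mapsto(x_1,x_2)\in\mathbb R^2\times\mathbb R$ such that $\Psi$ is an injective smooth function of $x_1$.*
3. *The law of $(X_1,Y)$ in each training domain is the same for all problems.*
4. *The training densities are continuous, and are within a factor of two of the density of a standard Gaussian input with an independent uniform response.*

*Every learner fails to be domainwise consistent on some problem in the family.*

In the coordinates $(x_1,x_2)$, these problems have a domain set of the form studied by Toyota and Fukumizu. They meet the four conditions of that paper's Theorem 1, read up to null sets and with responses in $[0,1]$.

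### 2.3 Novelty and Significance of Theorems 1–4

**Necessity of bounded capacity.** Sufficient conditions in terms of covering numbers are familiar. The main content of Theorem 1 is the converse, which holds for arbitrary classes and arbitrary learners. Replacing the penalty, or abandoning IRM, cannot enlarge the collection of learnable classes.

**Difference from supervised learning.** Under covariate shift alone, Stone's theorem gives domainwise consistency with no assumption on $\mathcal G$. The obstruction here comes from spurious correlation. Data can refute an invariance but cannot confirm one, and a large class always contains further candidates that have not yet been refuted.

**The role of Condition (E).** Conditions (F) and (E) give the same population guarantee. Over networks of unbounded size, learning is impossible under (F) and possible under (E). The successful rule selects the simplest invariance and never compares training risks.

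## 3 Previous Works

Rojas-Carulla et al. (2018) proved that the invariant predictor is minimax on their domain set, and Lemma 5 repeats their argument. Toyota and Fukumizu (2024) connected this predictor to problem (2). Kühne et al. (2026) gave conditions for the worst-case optimality of invariant subsets in causal graphs. These optimality theorems concern distributions.

Finite-sample guarantees are known for restricted features. Ahuja et al. (2021) analyzed a relaxed IRM constraint over classes of bounded complexity. Parulekar et al. (2023) and Li and Zhang (2024) obtained bounds in linear models. Gu et al. (2024) and Patel (2026) allow nonlinear regression functions, but the unknown invariance is a subset of the observed coordinates. To our knowledge, no earlier work gives a necessary and sufficient condition on a class of nonlinear features.

Several negative results concern particular methods. Rosenfeld et al. (2021) constructed nonlinear predictors that are nearly optimal for penalized IRM and fail on distant domains. Kamath et al. (2021) showed that exact invariance is fragile under sampling. Wald et al. (2023) showed that interpolating classifiers can be forced to violate invariance. Gulrajani and Lopez-Paz (2021) documented the practical importance of model selection. Our lower bounds cover all methods, on problems where exact population IRM succeeds.

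Robins et al. (2003) and Shah and Peters (2020) ruled out guarantees that are uniform over distributions, in causal inference and conditional independence testing respectively. Theorems 1 and 4 rule out pointwise consistency.

We borrow several ideas.

- Topological obstructions to consistency go back to Le Cam and Schwartz (1960), Cover (1973), and Dembo and Peres (1994).
- The compactness argument for the upper bounds is standard in moment problems (Newey and Powell, 2003).
- Choosing the first unrefuted model is the enumeration method of Gold (1967).
- Measure-preserving twists like those in Section 4.4 appear in Hyvärinen and Pajunen (1999).

The description of Glivenko–Cantelli classes that we use is due to van Handel (2013).

## 4 Proofs

### 4.1 Proof Sketch of Main Theorems

The upper bounds follow from compactness. A sequence of nearly invariant features has a limit, the limit is invariant, and (P) or (E) identifies its predictor.

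Without compactness, a sequence of informative features can converge only weakly, to a randomized feature. We build training domains that leave this randomized feature invariant but admit no nonconstant deterministic invariance. An arbitrarily small perturbation then makes one member of the sequence exactly invariant. Baire's theorem shows that no learner handles both kinds of problem.

Under (E), the constant feature can no longer serve as the competing explanation. For Theorem 4 we instead randomize a smooth feature in the tail of the input distribution. The result is not a deterministic invariance, but it is a limit of smooth features that all agree outside the tail. A learner that handles those features keeps choosing them when the only true invariance is a different one.

We use two published results.

**Theorem (van Handel, 2013).** *Let $\mathcal F$ be a uniformly bounded class of measurable functions on a standard Borel space, with a countable subset that is dense for pointwise convergence. The following are equivalent.*

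- *$\mathcal F$ is Glivenko–Cantelli under every law.*
- *For every law $\mu$ and every $\varepsilon>0$, finitely many brackets of $L^1(\mu)$-width $\varepsilon$ cover $\mathcal F$.*
- *There are no $\alpha<\beta$ and $\phi_1,\phi_2,\ldots\in\mathcal F$ such that, for every $J\subset\mathbb N$, some point satisfies $\phi_j>\beta$ for $j\in J$ and $\phi_j<\alpha$ for $j\notin J$.*

Every class of continuous functions on $\mathcal X$ is separable for locally uniform convergence, so this theorem applies to the coordinates of $\mathcal G$.

**Theorem (Baire).** *If countably many closed sets cover a dense $G_\delta$ subset of a nonempty completely metrizable space, then one of them has an interior point.*

### 4.2 Proof of the Upper Bounds in Theorems 1 and 3

We prepare two lemmas. Call $Q\in\mathcal E$ *clean* if $Q(dx,dy)=Q_X(dx)\,p(dy\mid\Psi(x))$. Put
$$B(x):=\int l(f^*(x),y)\,p(dy\mid\Psi(x)).$$

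**Lemma 5.** *For every clean $Q$ and every predictor $f$,*
$$\mathcal R^Q(f)\ge\int B\,dQ_X+\int(f-f^*)^2\,dQ_X. \tag{5}$$
*Moreover, $\mathcal R^*=\mathcal R^{o.o.d.}(f^*)=\operatorname{ess\,sup}_\mu B$. Condition (F) implies (P). Condition (E) implies $f_\Phi=f^*$ for every $\Phi\in\mathcal I_{tr}$.*

**Lemma 6.** *Let $\mathcal G$ be Glivenko–Cantelli and let $(\Psi,p)\in\mathcal G\times\mathcal W_L$, where $\mathcal W_L$ is the set of $L$-Lipschitz heads. Almost surely, the following hold.*

1. *$D_n(\Psi,p)<n^{-1/4}$ for all large $n$.*
2. *$D_n\to D$ and $\mathcal R_n\to\mathcal R^{tr}$ uniformly on $\mathcal G\times\mathcal W_L$.*
3. *If pairs $(\Phi_n,q_n)\in\mathcal G\times\mathcal W_L$ satisfy $D_n<n^{-1/4}$ along a subsequence, then along a further subsequence $\bar q_n\circ\Phi_n\to f_\Phi$ in $L^1(\mu)$ for some $\Phi\in\mathcal I_{tr}$. If $\mathcal G$ is totally bounded, then $\Phi$ is continuous and the convergence holds in $L^\infty(\mu)$.*

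**Proof of Lemma 5.** If $Y$ has mean $m$, then
$$\mathbb E\,l(a,Y)-\mathbb E\,l(m,Y)\ge(a-m)^2. \tag{6}$$
This is an identity for least squares, and it follows from Pinsker's inequality for cross-entropy. Conditioning on $X$ gives (5).

Since $f^*$ is a function of $\Psi$, we have $\mathcal R^Q(f^*)=\int B\,dQ_X$ for every $Q\in\mathcal E$. Every $Q_X\ll\mu$ is the marginal of a clean domain. Together with (5), this gives the formula for $\mathcal R^*$.

Under (F), $f_\Phi$ is a function of $\Psi$. Applying (6) conditionally on $\Psi$ gives (P).

Under (E), $f_\Phi$ is a conditional mean of $Y$ in every domain of $\mathcal E$. The clean domain with marginal $\mu(\cdot\mid A)$ gives $\int_Af_\Phi\,d\mu=\int_Af^*\,d\mu$. This holds whenever $\mu(A)>0$, so $f_\Phi=f^*$. ∎

**Proof of Lemma 6.** At $(\Psi,p)$, each $m_{e,k}$ is centered and bounded by one. Hoeffding's and Jensen's inequalities give $\mathbb E D_n^6\le Cn^{-3}$. Hence $\Pr(D_n\ge n^{-1/4})\le Cn^{-3/2}$, and Borel–Cantelli proves the first claim.

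The set $\mathcal W_L$ is compact for $\operatorname{dist}(q,q'):=\sup_hW_1(q(h),q'(h))$. Consider the loss, or one function $m_{e,k}$. Replacing $(\Phi,q)$ by $(\Phi',q')$ changes its value at an input $x$ by at most
$$C\big(|\Phi(x)-\Phi'(x)|+\operatorname{dist}(q,q')\big). \tag{7}$$

By van Handel's theorem, $\mathcal G\times\mathcal W_L$ splits into finitely many cells with the following property. Within a cell, $\operatorname{dist}(q,q')\le\varepsilon$ and $|\Phi-\Phi'|\le\omega$ for a function $\omega$ with $\int\omega\,d\mu\le\varepsilon$. Apply the strong law to $\omega$ and to one representative of each cell, and let $\varepsilon\downarrow0$. This gives uniform convergence for the loss and for each $m_{e,k}$. The weights in $D$ are summable, so the second claim follows.

Finite bracketing also makes $\mathcal G$ relatively compact in $L^1(\mu)$. Pass to a subsequence with $\Phi_n\to\Phi$ in $L^1(\mu)$ and $q_n\to q$. By the second claim and (7), $D(\Phi,q)=0$. Thus $\Phi\in\mathcal I_{tr}$ and $\bar q_n\circ\Phi_n\to\bar q\circ\Phi=f_\Phi$. If $\mathcal G$ is totally bounded, choose the subsequence to converge uniformly. ∎

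**Proof of 3 ⇒ 2 in Theorem 1.** The constraint in (4) is strict, and $D_n$ and $\mathcal R_n$ are continuous for locally uniform convergence. The solution can therefore be chosen measurably from a fixed countable dense subset.

Work on the event of Lemma 6. The true pair is eventually feasible, so
$$\limsup_n\mathcal R^{tr}(\hat f_n)\le\mathcal R^{tr}(f^*).$$
Every subsequence of $\hat f_n$ has a further subsequence converging to some $f_\Phi$, and (P) forces $f_\Phi=f^*$. Hence $\hat f_n\to f^*$ in $L^1(\mu)$, and in $L^\infty(\mu)$ if $\mathcal G$ is totally bounded.

The loss is Lipschitz on the range of the means of the heads, so
$$|\mathcal R^Q(\hat f_n)-\mathcal R^Q(f^*)|\le C\int|\hat f_n-f^*|\,dQ_X.$$
Since $Q_X\ll\mu$ and the integrand is bounded, the right side tends to zero. In the totally bounded case it does so uniformly in $Q$. ∎

**Proof of Theorem 3.** Choose $J$ with $(\Psi,p)\in\mathcal G_J\times\mathcal W_J$. By Lemma 6, the selected index is eventually at most $J$. Every subsequence of $\hat f_n$ therefore has a further subsequence converging to some $f_\Phi$. Lemma 5 gives $f_\Phi=f^*$, and we conclude as above. ∎

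### 4.3 Proof of the Lower Bounds in Theorems 1 and 2

The implication 2 ⇒ 1 holds because (F) implies (P). It remains to prove 1 ⇒ 3 and Theorem 2. All three arguments use one family of training domains.

Let $\lambda$ be the uniform law on $\mathcal Y$, and put
$$c(y):=-\cos\pi y,\qquad c_m(y):=\cos((m+2)\pi y)\quad(m\ge1),\qquad\lambda_t:=(1+tc)\lambda.$$
The law $\lambda_t$ has mean $\frac12+\kappa t$, where $\kappa=2/\pi^2$ in regression and $\kappa=1/2$ in classification. Its least expected loss is $\frac1{12}-\kappa^2t^2$ in regression, and is the binary entropy of $(1+t)/2$ in classification. In both tasks this is an even function of $t$ that decreases with $|t|$. Also $W_1(\lambda_t,\lambda_{t'})\le|t-t'|$.

Fix a law $\mu$ and a function $v$ with $|v|\le1/4$. Expectations of functions of $x$ refer to $\mu$. For a finite-dimensional space $N\subset L^\infty(\mu)$, let
$$\mathcal T(N):=\big\{\nu=(\nu_m)_{m\ge1}:\ \nu_m\perp N,\ |\nu_m|\le2^{-m-2}\big\}.$$
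With the product of the $L^2(\mu)$ topologies, this space is completely metrizable.

Each $\nu$ defines training domains by the following densities with respect to $\mu\otimes\lambda$.

- In both tasks, $P^1$ has density $1+vc$.
- In regression, every other domain has density $1+vc+\sum_m\nu_mc_m$.
- In classification, $P^{m+1}$ has density $1+(v+\nu_m)c$.

All input marginals equal $\mu$. In regression, the functions $1,c,c_1,c_2,\dots$ are orthogonal. Hence in both tasks
$$\Phi\in\mathcal I_{tr}\iff\mathbb E[\nu_m\mid\Phi]=0\ \text{ for all }m, \tag{8}$$
and the common conditional law is then $\lambda_{\mathbb E[v\mid\Phi]}$.

The law of the data is continuous in $\nu$ for total variation. So the expectation of any bounded statistic of $\hat f_n$ is continuous in $\nu$.

**Lemma 7.** *Let $N_0\subset L^\infty(\mu)$ be finite-dimensional and contain the constants. Let $C_0=\mathcal X$, let $C_1,C_2,\dots$ satisfy $0<\mu(C_j)<1$, and put $N_j:=N_0+\mathbb R\mathbf 1_{C_j}$. Assume the following.*

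- *(a) For $j\ge0$, every indicator function in $N_j$ is a function of $\mathbf 1_{C_j}$.*
- *(b) Every bounded $h\perp N_0$ is the $L^2$ limit of functions $h^j\perp N_j$ with $\limsup_j\|h^j\|_\infty\le\|h\|_\infty$.*
- *(c) For $j\ge1$, some $\Psi_j\in\mathcal G$ is almost everywhere constant on $C_j$ and on $C_j^c$. Its two values are distinct, and their distance is at least $|\mathbb E[v\mid C_j]-\mathbb E[v\mid C_j^c]|$.*

*Then there are sets $\mathcal T_j\subset\mathcal T(N_0)$ such that $\mathcal T_0$ is a dense $G_\delta$ and $\bigcup_{j\ge1}\mathcal T_j$ is dense. Each $\nu\in\mathcal T_j$ defines a problem satisfying (F), with conditional law $\lambda_{\mathbb E[v\mid\mathbf 1_{C_j}]}$ and optimal predictor*
$$f_j:=\tfrac12+\kappa\,\mathbb E[v\mid\mathbf 1_{C_j}].$$

**Proof.** Let $\mathcal T_j$ consist of those $\nu\in\mathcal T(N_j)$ whose terms span a dense subspace of $N_j^\perp$.

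Choose a countable dense set of bounded functions $h$ in $N_j^\perp$. For each such $h$ and each integer $i\ge1$, consider the condition $\operatorname{dist}(h,\operatorname{span}\nu)<1/i$. It is open. It is also dense, because a term of $\nu$ with large index can be replaced by a small multiple of $h$. Thus $\mathcal T_j$ is a dense $G_\delta$ in $\mathcal T(N_j)$.

Every nonempty open subset of $\mathcal T(N_0)$ contains a sequence with finitely many nonzero terms, each strictly within its bound. Applying (b) to these terms shows that the open set meets $\mathcal T(N_j)$ for large $j$. It therefore meets $\mathcal T_j$.

Let $\nu\in\mathcal T_j$, and let $\Psi_0$ be a constant feature, which clipping provides. By (8), $\Psi_j$ is a training invariance. By (c), its conditional law extends to a head $h\mapsto\lambda_{t(h)}$, with $t:\mathcal H\to[-1/4,1/4]$ 1-Lipschitz.

Finally, let $\Phi\in\mathcal I_{tr}$. By (8), each indicator $\mathbf 1\{\Phi\in A\}$ is orthogonal to all $\nu_m$, so it lies in $N_j$. By (a), $\Phi$ is a function of $\Psi_j$. ∎

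**Proof of 1 ⇒ 3, domainwise consistency.** Suppose that $\mathcal G$ is not Glivenko–Cantelli. Take $\alpha<\beta$ and coordinates $\phi_j$ from van Handel's theorem. On the Borel set where no $\phi_j$ lies in $[\alpha,\beta]$, put $s_j=1$ if $\phi_j>\beta$ and $s_j=-1$ otherwise.

The map $(s_j)_j$ is onto $\{-1,1\}^{\mathbb N}$. By the Jankov–von Neumann selection theorem it has a universally measurable right inverse. We may therefore choose $\mu$ so that the signs have the following law: $\theta$ is uniform on $\{-\frac12,0,\frac12\}$, and given $\theta$ the signs are independent with mean $\theta$. By the strong law, $\theta$ is a function of $x$.

Put $\gamma:=\min\{\beta-\alpha,1/4\}$ and
$$v:=\gamma\theta,\qquad N_0:=\operatorname{span}(1,\theta),\qquad C_j:=\{s_j=1\}.$$
We check the assumptions of Lemma 7.

- For each value of $s_j$, all three values of $\theta$ have positive probability. An indicator in $\operatorname{span}(1,\theta,s_j)$ therefore has zero coefficient on $\theta$. This proves (a).
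- The functions $w_j:=s_j-\theta$ are uniformly bounded, mutually orthogonal and orthogonal to $N_0$, with $\mathbb Ew_j^2=5/6$. Put $h^j:=h-\frac65\mathbb E[hw_j]\,w_j$. Bessel's inequality gives $h^j\to h$ uniformly. This proves (b).
- By symmetry, $\mathbb E[\theta\mid s_j]=s_j\,\mathbb E\theta^2=s_j/6$. Clipping $\phi_j$ to $[\alpha,\beta]$ gives (c).

Thus $f_0=\frac12$, and $f_j=\frac12+\kappa\gamma s_j/6$ for $j\ge1$. In each of these problems $B$ is constant. By (5) with $Q_X=\mu$, domainwise consistency implies $\hat f_n\to f_j$ in $L^2(\mu)$, in probability.

Suppose that a learner is consistent on all these problems, and put $a_n(\nu):=\mathbb E\|\hat f_n-\frac12\|_{L^2(\mu)}$. Then $a_n\to0$ on $\mathcal T_0$, and $a_n\to\kappa\gamma/6$ on $\bigcup_{j\ge1}\mathcal T_j$. The closed sets
$$\{\nu:\ a_n(\nu)\le\kappa\gamma/12\ \text{ for all }n\ge n_0\},\qquad n_0\ge1,$$
cover $\mathcal T_0$. By Baire's theorem, one of them has an interior point. It then meets the dense set $\bigcup_{j\ge1}\mathcal T_j$, a contradiction. ∎

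The two remaining proofs use discrete input laws.

**Lemma 8.** *Let $x_0,x_1,\dots$ be distinct points and let $\mu:=\sum_i2^{-i-1}\delta_{x_i}$. Suppose that, for $j\ge1$,*
$$x_j\in C_j\subset\{x_i:i\ge j\},\qquad0\le\mathbb E[v\mid C_j]<\mathbb Ev,$$
*and that (c) holds. Then Lemma 7 applies with $N_0=\mathbb R$.*

*Put $a_n(\nu):=\mathbb E\sup_i|\hat f_n(x_i)-f_0|^2$. On $\mathcal T_0$,*
$$a_n\le\mathbb E\min\{1,\mathcal R^{o.o.d.}(\hat f_n)-\mathcal R^*\}.$$
*At every point of $\mathcal T_j$, $j\ge1$, where the learner is worst-case consistent,*
$$\liminf_na_n\ge\kappa^2\big(\mathbb Ev-\mathbb E[v\mid C_j]\big)^2.$$

**Proof.** Assumption (a) is immediate. Since $\mu(C_j)\to0$, assumption (b) holds with $h^j:=(h-\mathbb E[h\mid C_j^c])\mathbf 1_{C_j^c}$.

On $\mathcal T_0$ the function $B$ is constant. The first bound follows from (5) with $Q_X=\delta_{x_i}$.

On $\mathcal T_j$ we have $0\le\mathbb E[v\mid C_j]<\mathbb E[v\mid C_j^c]$, so $\mathcal R^*=B(x_j)$. By (5), consistency forces $\hat f_n(x_j)\to f_j(x_j)$ in probability. This gives the second bound. ∎

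**Proof of 1 ⇒ 3, worst-case consistency.** Suppose that $\mathcal G$ is not totally bounded. Then there is a sequence of coordinates with pairwise uniform distances at least some $\delta>0$.

*Step 1: choice of points.* Let $\phi$ be a cluster point of this sequence in the compact product space $[0,1]^{\mathcal X}$. At most one term is at uniform distance less than $\delta/2$ from $\phi$. Put $\eta:=\delta/60$. We can inductively choose terms $\phi_0,\phi_1,\dots$ and points $x_0,x_1,\dots$ with
$$|\phi_j(x_i)-\phi(x_i)|<\eta\quad(i<j),\qquad|\phi_j(x_j)-\phi(x_j)|>\delta/3.$$
These inequalities make the points distinct.

By the pigeonhole principle and Ramsey's theorem, pass to a subsequence on which $\phi(x_j)$, $\phi_j(x_j)$ and $\phi_j(x_i)$ for $i>j$ are within $\eta$ of three constants $t_1,t_2,t_3$. Then $\phi_j(x_i)$ is within $2\eta$ of $t_1$, $t_2$ or $t_3$ according as $i<j$, $i=j$ or $i>j$. Also $|t_1-t_2|>18\eta$.

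One half of the interval between $t_1$ and $t_2$ does not contain $t_3$ in its interior. Shorten that half by $2\eta$ at both ends and call it $(\alpha,\beta)$. It contains no value $\phi_j(x_i)$, and it separates the values with $i<j$ from those with $i=j$.

Let $C_j$ consist of the points $x_i$ for which $\phi_j(x_i)$ is on the same side of this interval as $\phi_j(x_j)$. Then $x_j\in C_j\subset\{x_i:i\ge j\}$.

*Step 2: the contradiction.* Put $v:=\gamma\mathbf 1_{\{x_0\}}$ with $\gamma:=\min\{\beta-\alpha,1/4\}$. Clipping $\phi_j$ to $[\alpha,\beta]$ gives (c). By Lemma 8, a consistent learner has $a_n\to0$ on $\mathcal T_0$ and $\liminf a_n\ge\kappa^2\gamma^2/4$ on a dense set. Baire's theorem gives a contradiction as before. ∎

**Proof of Theorem 2.** Choose a coordinate $\phi$ and points $x_i$ such that $\phi(x_i)$ is strictly monotone. Put $C_j:=\{x_i:i\ge j\}$. Choose a decreasing positive sequence with
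$$\varepsilon_j\le\min\big\{\tfrac18,\tfrac12|\phi(x_j)-\phi(x_{j-1})|\big\}.$$
Set $v(x_i):=\frac18-\varepsilon_i$ for $i\ge1$, and $v(x_0):=\frac18+\sum_{i\ge1}2^{-i}\varepsilon_i$. Then $\mathbb Ev=\frac18$. Since $\mu(C_j)\le\frac12$,
$$\tfrac18-\varepsilon_j\le\mathbb E[v\mid C_j]<\tfrac18<\mathbb E[v\mid C_j^c]\le\tfrac18+\varepsilon_j.$$
Clipping $\phi$ between $\phi(x_{j-1})$ and $\phi(x_j)$ gives (c), so Lemma 8 applies.

Suppose that a learner has rate $O(\rho_n)$ on every problem satisfying (F). The closed sets $\{\nu:a_n(\nu)\le K\rho_n\text{ for all }n\}$, $K\in\mathbb N$, then cover $\mathcal T_0$. One of them has an interior point, and so contains some $\nu\in\mathcal T_j$ with $j\ge1$. There $a_n\to0$, contrary to Lemma 8. ∎

### 4.4 Proof of Theorem 4

We first construct the problems and then prove two lemmas about them.

**Features.** Write $x=(z,t)\in\mathbb C\times\mathbb R$, and let $\mu_0$ be the standard Gaussian law. Expectations of functions of $x$ now refer to $\mu_0$. Put
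$$\zeta:=\frac z{\sqrt{1+|z|^2}}=re^{\mathrm i\varphi},\qquad\Psi_S(x):=e^{\mathrm iS(t)}\zeta\quad\text{for }S\in C^\infty(\mathbb R;\mathbb R).$$
We identify the unit disc affinely with a subset of $\mathcal H$. The diffeomorphism required by the theorem is $(z,t)\mapsto(e^{\mathrm iS(t)}z,t)$, and it preserves $\mu_0$.

For complex functions of $t$, write $\langle\xi,u\rangle:=\mathbb E[\xi(t)\overline{u(t)}]$, and let $\|\cdot\|$ be the corresponding norm. Since $\Psi_S$ is independent of $t$,
$$\mathbb E\big[r^{2\ell}\zeta^k\xi(t)\mid\Psi_S\big]=r^{2\ell}\,\Psi_S^k\,\langle\xi,e^{\mathrm ikS}\rangle\qquad(k,\ell\ge0). \tag{9}$$

**The head.** For a small $\varepsilon>0$, put $V(\psi):=\varepsilon\operatorname{Re}\psi$ and $\tilde c(y):=(8/\pi^2)\cos2\pi y$. Let $p(\psi)$ have density $1+Vc+V^2\tilde c$.

Its mean is $\frac12+\kappa V$. Since $\int_0^1(y-\frac12)^2\tilde c\,dy=\kappa^2$, its variance is $1/12$ for every $\psi$. The optimal predictor is $f_S:=\frac12+\kappa V(\Psi_S)$, and
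$$\|f_S-f_{S'}\|_{L^2(\mu_0)}=K\,\|e^{\mathrm iS}-e^{\mathrm iS'}\|,\qquad K:=\kappa\varepsilon\sqrt{\mathbb Er^2/2}. \tag{10}$$

**Parameters.** A parameter $\xi$ is a family of continuous complex functions $\xi_{k,m}(t)$ with $\|\xi_{k,m}\|_\infty<R$. The indices are the pairs with $k,m\ge1$, together with $(1,0),(2,0),(3,0)$. The parameter space $\Xi$ has the product of the uniform topologies and is completely metrizable.

We also fix $\xi_{0,0}:=1$ and real continuous functions $\xi_{0,m}$, $m\ge1$. The latter are bounded by one and span a dense subspace of the mean-zero functions in $L^2$.

For $s=1,2,3$, expand
$$V(\psi)^s=\operatorname{Re}\sum_{k=0}^3F_{s,k}(|\psi|^2)\psi^k$$
with real polynomials $F_{s,k}$, and put
$$v_s(x):=\operatorname{Re}\sum_{k=0}^3F_{s,k}(r^2)\,\zeta^k\xi_{k,0}(t).$$
List the real and imaginary parts of all $r^{2\ell}\zeta^k\xi_{k,m}(t)$ with $k,\ell\ge0$ and $m\ge1$. Let $\nu_i$ be the $i$-th entry multiplied by $\varepsilon2^{-i}$.

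The two training domains have the following densities with respect to $\mu_0\otimes\lambda$:
$$p^1:=1+v_1c+v_2\tilde c,\qquad p^2:=p^1+v_1+v_2c+v_3\tilde c+\sum_i\nu_ic_i. \tag{11}$$
Both integrate to one, because $\mathbb Ev_1=0$. Once $R$ is fixed below, take $\varepsilon$ so small that they lie in $[\frac12,\frac32]$ and the head is 1-Lipschitz. The densities are continuous, and they depend continuously on $\xi$ in total variation.

**Profiles.** A *profile* is a sequence $u=(u_k)_{k\ge1}$ of bounded functions of $t$. The parameter $\xi$ *fits* $u$ if
$$\langle\xi_{k,0},u_k\rangle=1\quad(1\le k\le3),\qquad\langle\xi_{k,m},u_k\rangle=0\quad(k,m\ge1).$$
We use three kinds of profile:
$$u^S_k:=e^{\mathrm ikS},\qquad u^{S,L}_k:=e^{\mathrm ikS}\mathbf 1_{[-L,L]},\qquad u^\circ_k:=\tfrac17\mathbf 1\{k\le3\}.$$

If $\xi$ fits $u^S$, then (9) gives $\mathbb E[v_s\mid\Psi_S]=V^s$ and $\mathbb E[\nu_i\mid\Psi_S]=0$. Hence
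$$\mathbb E[p^1\mid\Psi_S]=1+Vc+V^2\tilde c,\qquad\mathbb E[p^2\mid\Psi_S]=(1+V)(1+Vc+V^2\tilde c).$$
Thus $(S,\xi)$ defines a problem with properties 2–4 of the theorem.

Put $S_0(t):=t$. For each $k\ge1$, the functions $1$ and $e^{\mathrm ikt}$ are linearly independent. We may therefore fix $R$ so large that some parameter fits both $u^{S_0}$ and $u^\circ$.

For a finite set $U$ of profiles, call $\xi$ *complete for $U$* if it fits every member of $U$ and, for each $k\ge1$, the functions $\xi_{k,m}$ ($m\ge1$) and $u_k$ ($u\in U$) span a dense subspace of $L^2$. Any function orthogonal to all these $\xi_{k,m}$ then lies in $\operatorname{span}\{u_k:u\in U\}$.

A parameter that fits $U$ can be made complete for $U$ while keeping any given finite set of coordinates unchanged. Indeed, the bounded continuous functions in a closed subspace of finite codimension are dense in that subspace.

**Lemma 9.** *The problem $(S,\xi)$ satisfies (E) and (F) in each of the following cases.*

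- *(i) $\xi$ is complete for $\{u^S,u^\circ\}$.*
- *(ii) $\xi$ is complete for $\{u^S,u^\circ,u^{S_1,L}\}$, where $S_1$ is smooth and $S_1-S$ maps $[-L,L]$ onto $\mathbb R/2\pi\mathbb Z$.*

**Lemma 10.** *Suppose that $\xi$ fits $u$ and every profile in a finite set $U$. Let $u^j$ be profiles with $u^j_k\to u_k$ weakly in $L^2$ for each $k$. Suppose that for each $k$ there are continuous functions $\eta^j_k$, bounded uniformly in $j$, such that*
$$\langle\eta^j_k,u'_k\rangle=0\quad(u'\in U),\qquad\liminf_j|\langle\eta^j_k,u^j_k\rangle|>0.$$
*Then every neighborhood of $\xi$ contains, for all large $j$, a parameter that fits $u^j$ and $U$.*

**Proof of Lemma 9.** Let $\Phi\in\mathcal I_{tr}$. Equality of the two conditional densities of $Y$ means that
$$\mathbb E[p^2\mid\Phi]=\big(1+\mathbb E[v_1\mid\Phi]\big)\,\mathbb E[p^1\mid\Phi].$$
The functions $1,c,\tilde c,c_1,c_2,\dots$ are orthogonal. Comparing coefficients gives
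$$\mathbb E[\nu_i\mid\Phi]=0\ \text{ for all }i,\qquad\mathbb E[v_2\mid\Phi]=\mathbb E[v_1\mid\Phi]^2. \tag{12}$$

Let $\chi:=\mathbf 1\{\Phi\in A\}$ for a Borel set $A$, and let $\chi_k(r,t)$ be its Fourier coefficients in $\varphi$. The first part of (12) gives
$$\mathbb E\big[r^{2\ell+k}\langle\xi_{k,m},\chi_k(r,\cdot)\rangle\big]=0\qquad(k,\ell\ge0,\ m\ge1).$$
Polynomials in $r^2$ are dense in $C[0,1]$. Hence all these inner products vanish for almost every $r$. Fix such an $r$.

Consider the indicator $G_t(\varphi):=\chi(r,\varphi-S(t),t)$ on the circle. For almost every $t$, its mean equals a fixed constant. By completeness, its $k$-th Fourier coefficient, for $k\ge1$, has the form
$$b_k+b'_k\,u^\circ_k\,e^{-\mathrm ikS(t)}+b''_k\,e^{\mathrm ik(S_1(t)-S(t))}\mathbf 1_{[-L,L]}(t). \tag{13}$$
The last term is absent in case (i).

In case (i), $G_t-G_{t'}$ is a trigonometric polynomial with mean zero that is integer-valued almost everywhere. It is therefore zero, and $G_t$ does not depend on $t$.

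In case (ii), the same argument shows that $G_t$ equals a fixed indicator $G$ for almost every $|t|>L$. We now consider $|t|\le L$, distinguishing whether the middle term of (13) vanishes.

The proof of Theorem 4 uses case (ii) only for strictly increasing $S$, and we include this as a hypothesis of (ii). Then $e^{-\mathrm ikS}$ is not constant on $\{|t|>L\}$, so $b'_ku^\circ_k=0$ for all $k$. Thus the middle term always vanishes. For almost every $|t|\le L$, it follows that
$$G_t=G+g\big(\cdot+S_1(t)-S(t)\big),$$
where $g\in L^2$ is real and has mean zero.

Translation is continuous in $L^2$, and indicators form a closed set. Since $S_1-S$ is onto the circle, $G+g(\cdot+\alpha)$ is an indicator for every $\alpha$. By Fubini's theorem,
$$G(\varphi)+g(\varphi')\in\{0,1\}\quad\text{for almost every }(\varphi,\varphi').$$
Fixing a suitable $\varphi$ shows that $g\ge0$ almost everywhere or $g\le0$ almost everywhere. Its mean is zero, so $g=0$. Again $G_t$ does not depend on $t$.

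In both cases $\chi$ is a function of $\Psi_S$, which proves (F). The second part of (12) now reads $\mathbb E[V^2\mid\Phi]=\mathbb E[V\mid\Phi]^2$. Thus $V(\Psi_S)$, and hence $p(\Psi_S)$, is a function of $\Phi$. Since $\Phi$ is a function of $\Psi_S$, the law of $Y$ given $\Phi$ is $p(\Psi_S)$ in every domain of (3). This proves (E). ∎

**Proof of Lemma 10.** A basic neighborhood restricts finitely many coordinates. Enlarge this set of coordinates to include those with $m=0$. Replace each of them by
$$\xi_{k,m}+\frac{\langle\xi_{k,m},u_k-u^j_k\rangle}{\langle\eta^j_k,u^j_k\rangle}\,\eta^j_k,$$
and set all other coordinates to zero. The corrections tend to zero uniformly, and the resulting parameter fits $u^j$ and $U$. ∎

**Proof of Theorem 4.** Take the family of all problems $(S,\xi)$ that satisfy (E) and (F). Suppose that a learner is domainwise consistent on each of them. The conditional variance is constant, so (5) gives $\hat f_n\to f_S$ in $L^2(\mu_0)$, in probability.

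Put $a_n(\xi):=\mathbb E\|\hat f_n-f_{S_0}\|_{L^2(\mu_0)}$, a continuous function on $\Xi$. By (10), on every problem of the family,
$$a_n(\xi)\to K\,\|e^{\mathrm iS}-e^{\mathrm iS_0}\|. \tag{14}$$

*Step 1: an open set on which the learner has settled.* Give $C^\infty(\mathbb R)$ the topology of locally uniform convergence of all derivatives. Let
$$\mathcal M:=\big\{(S,\xi):\ \|e^{\mathrm iS}-e^{\mathrm iS_0}\|<\tfrac12,\ \ \xi\text{ fits }u^S\text{ and }u^\circ\big\}.$$
This space is nonempty and completely metrizable.

The pairs for which $\xi$ is complete for $\{u^S,u^\circ\}$ are dense in $\mathcal M$. They form a $G_\delta$, because approximating a given $L^2$ function to within $1/i$ by a finite linear combination is an open condition. By Lemma 9(i), (14) and Baire's theorem, there are a nonempty open $O\subset\mathcal M$ and an integer $n_0$ such that
$$a_n(\xi)\le K/2\qquad\text{for all }n\ge n_0\text{ and }(S,\xi)\in O. \tag{15}$$

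Fix $(S_1,\xi^1)\in O$. There are $L_0$ and an open neighborhood $\mathcal V$ of $\xi^1$ with the following property: $(S,\xi)\in O$ whenever $S=S_1$ on $[-L_0,L_0]$ and $\xi\in\mathcal V$ fits $u^S$ and $u^\circ$.

The distance from $e^{\mathrm iS_0}$ to the constants is $\sqrt{1-e^{-1}}>\frac12$. Hence $S_1$ is not constant. By continuity, neither is $e^{\mathrm ikS_1}$ for any $k\ge1$.

*Step 2: a problem with a different invariance.* As $L\to\infty$, we have $u^{S_1,L}_k\to u^{S_1}_k$. Apply Lemma 10 with $U=\{u^\circ\}$ and $\eta_k=e^{\mathrm ikS_1}-\mathbb Ee^{\mathrm ikS_1}$. We obtain $L\ge L_0$ and $\xi^2\in\mathcal V$ that fits $u^{S_1,L}$ and $u^\circ$.

Let $T$ be the inverse of the smooth increasing map
$$\alpha\longmapsto\frac1{2\pi}\int_0^\alpha\Big(1+\frac27\sum_{k=1}^3\cos k\beta\Big)\,d\beta,$$
whose derivative is positive. Put $T_j(t):=T(jt)$. The function $e^{\mathrm ikT}$ has period one and average $u^\circ_k$. Therefore $e^{\mathrm ikT_j}\to u^\circ_k$ weakly.

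Choose a continuous $h\ge0$ with compact support outside $[-L,L]$ and $\mathbb Eh=1$. Put
$$\eta^j_k:=h\cdot\big(e^{\mathrm ikT_j}-\mathbb E[he^{\mathrm ikT_j}]\big).$$
This function is orthogonal to $u^\circ_k$ and to $u^{S_1,L}_k$. Moreover,
$$\langle\eta^j_k,e^{\mathrm ikT_j}\rangle\to1-(u^\circ_k)^2>0.$$
By Lemma 10, for all large $j$ some $\xi^3\in\mathcal V$ fits $u^{T_j}$, $u^\circ$ and $u^{S_1,L}$. We may take $\xi^3$ complete for these three profiles.

Fix $j$ so large that, in addition, $S_1-T_j$ maps $[-L,L]$ onto the circle and $\|e^{\mathrm iT_j}-e^{\mathrm iS_0}\|>1$. The latter is possible because the squared norm has a limit of at least $2-\frac27$. Since $T_j$ is strictly increasing, Lemma 9(ii) puts $(T_j,\xi^3)$ in the family. By (14),
$$\lim_na_n(\xi^3)>K. \tag{16}$$

*Step 3: the learner fails on this problem.* Choose a smooth function $\sigma$ that vanishes on $[-L,L]$ and has nonzero derivative elsewhere. Put $S^{(i)}:=S_1+i\sigma$ for integers $i\ge1$. A change of variables and the Riemann–Lebesgue lemma give
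$$e^{\mathrm ikS^{(i)}}\to u^{S_1,L}_k\quad\text{weakly, for each }k\ge1.$$

Since $u^{S_1,L}_k$ is not constant, some bounded continuous mean-zero $\eta_k$ has nonzero inner product with it. By Lemma 10 with $U=\{u^\circ\}$, the parameter $\xi^3$ is a limit of parameters $\xi\in\mathcal V$ that fit $u^\circ$ and some $u^{S^{(i)}}$.

Each such pair $(S^{(i)},\xi)$ lies in $O$. By (15) and continuity, $a_n(\xi^3)\le K/2$ for all $n\ge n_0$. This contradicts (16). ∎

## 5 Conclusions

We have characterized the feature classes for which population optimality of IRM can be realized from data. Total boundedness is necessary and sufficient for the o.o.d. risk. The Glivenko–Cantelli property is necessary and sufficient for each fixed test domain. A bound on capacity must therefore be supplied in advance. Under the equality $\mathcal I_{tr}=\mathcal I$, capacity can be selected from a countable list, although the class of all smooth features remains unlearnable.

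Three questions are left open.

First, Theorems 3 and 4 do not give an exact characterization under (E). We do not know whether every learnable class is then a countable union of Glivenko–Cantelli classes.

Second, our regression lower bounds need only two training domains, whereas our classification lower bounds use an infinite sequence. The boundary for finitely many classification domains may be different.

Third, Theorem 2 shows that rates require a quantitative assumption on the diversity of the domains. Finding such an assumption that also permits efficient optimization of (4) is a separate problem.
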